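# The Gaussian information bottleneck with a cost on each readout: suboptimal correlated linear codes, and ON–OFF spiking in the weak limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian information bottleneck is solved by linear encoding with Gaussian noise. The solution is degenerate, and it has been suggested that its non-perpendicular variants become preferable when every readout pays separately for its information. We ask what the best code is under such costs, assuming only that the readouts are independent given the signal. We first show that a linear Gaussian code with two non-perpendicular readouts is never optimal, at any finite capacity. We then solve the problem to second order in the capacity for any fixed number of weak readouts, provided that the most informative signal direction is unique. The optimization over all codes reduces to minimizing an explicit function of one gain per readout, and binary logistic readouts attain the optimum to this order. For two readouts of equal capacity the solution is asymptotically unique. It is an ON unit and an OFF unit that fire rarely, with exponential tuning curves. To leading order, this pair closes more than 30% of the gap between the best linear pair and the bottleneck bound. We apply the results to the prediction of a stochastically driven oscillator.

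## I. Introduction

Cells and neural circuits represent their environment in several readouts at once. Each readout has its own noise and draws on its own resources. A theory of efficient representation should therefore say both what to encode and how to divide the task.

The information bottleneck method [1] addresses the first question. It seeks the representation $\mathbf z$ of a signal $\mathbf s$ that is most informative about a relevance variable $\mathbf y$, at a given value of $I(\mathbf z;\mathbf s)$. For jointly Gaussian variables, Chechik *et al.* [2] showed that the answer is a noisy linear projection.

In their geometric account of this solution, Galstyan, Tjalma and ten Wolde [3] raised the second question. They showed that the same performance is reached by perpendicular readouts with unequal noise and by non-perpendicular readouts with equal noise. They suggested that the latter could be preferred if the cost of readout $i$ grows nonlinearly with $I(z_i;\mathbf s)$.

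That comparison is between linear codes. Linear codes, however, are known to be optimal for a cost on the *joint* information. Here we charge each readout separately and optimize over all readouts that are independent given the signal. We prescribe no alphabet, response function or noise distribution. We find that the non-perpendicular linear codes can always be improved. When the readouts are weak and one signal direction is strictly the most informative, we determine the optimum to second order in the capacity. For two equally limited readouts, rare binary events, exponential tuning and a division into ON and OFF types then all follow from the information constraint.

Several lines of work are close to ours. Separate information terms for several representations appear in the parallel bottleneck of Slonim *et al.* [4]. Gaussian encoders are optimal in the distributed Gaussian bottleneck [5], where the encoders see different noisy observations and code long blocks. Our readouts see the same signal, once. Nonlinear or non-Gaussian strategies are known to win in other decentralized Gaussian problems [6,7]. Our improvement of linear codes borrows the binning idea of Wyner and Ziv [8], whose single-sample forms were studied in Ref. [9].

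ON–OFF coding has also been derived from efficiency arguments, using spike-count models with rate or metabolic constraints [10–12], or non-negative responses with linear decoding [13]. In Refs. [10,12], under a limit on the maximal rate, an ON–OFF pair transmits the same information as an ON–ON pair and wins by using fewer spikes. In our setting spikes are neither assumed nor charged for. The main work is therefore an upper bound over all codes, which to our knowledge is new.

That bound uses the Föllmer process, following Lehec [14] and Eldan and Mikulincer [15]. It requires a stability estimate for the entropy power inequality. Such estimates fail without further assumptions [16], and those of Ref. [15] involve log-concavity or a Poincaré constant. We have no such control of the decoding distributions, and use instead that they average to a Gaussian.

Section II formulates the problem and Sec. III treats linear codes. Section IV describes the optimal pair of weak readouts, and Sec. V gives the general result from which it follows. Section VI concerns signal prediction. The proof of the general result is in the appendices.

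## II. Problem formulation

As in Ref. [3], we standardize the signal, so that $\mathbf s\sim\mathcal N(\mathbf 0,\mathbf I)$ in $\mathbb R^n$. The relevance variable is jointly Gaussian with $\mathbf s$. We choose coordinates along the eigenvectors of $\boldsymbol\Sigma_{\mathbf s|\mathbf y}$, with eigenvalues $\lambda_1^2\le\dots\le\lambda_n^2$, and assume $0<\lambda_1<1$. The most informative feature is then $s_1$. We write
$$\rho_k=1-\lambda_k^2,\qquad \rho=\rho_1$$
for the *squared* canonical correlations. Information is measured in nats.

A *code* is a collection $\mathbf z=(z_1,\dots,z_m)$ of readouts, with values in arbitrary standard Borel spaces, such that
$$P(\mathbf z|\mathbf s,\mathbf y)=\prod_{i=1}^m P(z_i|\mathbf s).\tag{1}$$
We set
$$c_i=I(z_i;\mathbf s),\qquad R=\sum_i c_i .$$
The goal is to maximize $I(\mathbf z;\mathbf y)$ subject to limits or costs on the individual $c_i$.

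Equation (1) implies $I(\mathbf z;\mathbf s)\le R$. Hence $I(\mathbf z;\mathbf y)\le I_{\rm IB}(R)$, where $I_{\rm IB}$ is the usual information curve. If $\lambda_1<\lambda_2$ (a condition that is void for $n=1$), then for small $R$ this curve is [2]
$$I_{\rm IB}(R)=-\tfrac12\log\left[1-\rho(1-e^{-2R})\right]=\rho R-\rho(1-\rho)R^2+O(R^3).\tag{2}$$

Two families of readouts will be important. A *linear* readout is $z_i=\hat{\mathbf w}_i\cdot\mathbf s+\xi_i$, with a unit vector $\hat{\mathbf w}_i$ and independent Gaussian noise of variance $0<\sigma_i^2<\infty$. A *logistic* readout with gain $g_i\neq0$ is binary, with
$$P(z_i=1|\mathbf s)=\frac{p_i\,e_{g_i}(\mathbf s)}{1+p_i\,e_{g_i}(\mathbf s)},\qquad e_g(\mathbf s)=e^{gs_1-g^2/2}.\tag{3}$$
We call it an ON unit if $g_i>0$ and an OFF unit if $g_i<0$. For small $p_i$ it fires rarely, its tuning is exponential, and $c_i\approx p_ig_i^2/2$.

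## III. Linear readouts

We begin with a statement that holds at every capacity.

**Result 1.** *Suppose that a linear code has $\hat{\mathbf w}_1\cdot\hat{\mathbf w}_2\ne0$. Then $z_1$ can be replaced by another readout so that $c_1$ strictly decreases and $I(\mathbf z;\mathbf y)$ strictly increases.*

The reason is that the sign of a very large response is redundant, because the second readout already reveals it. Fix a threshold $d$ and let $p=P(|z_1|>d)$. Fold the tails by setting $\tilde z=|z_1|$ if $|z_1|>d$, and $\tilde z=z_1$ otherwise.

The discarded sign has entropy $H(z_1|\tilde z)=p\log2$. Given $z_1=\pm x$, the readout $z_2$ is Gaussian, with a fixed variance and a mean equal to a nonzero multiple of $\pm x$. Therefore $H(z_1|\tilde z,z_2)=o(p)$ as $d\to\infty$, and folding saves
$$I(z_1;\mathbf s)-I(\tilde z;\mathbf s)=I(z_1;\mathbf s|\tilde z)\ge I(z_1;z_2|\tilde z)=p\log 2-o(p).$$

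We spend part of this saving on $\zeta=\sqrt p\,\hat{\mathbf n}\cdot\mathbf s+N$, where $N$ is an independent standard Gaussian. The new readout is $(\tilde z,\zeta)$. Since $I(\zeta;\mathbf s)\le p/2$ and $1/2<\log2$, it is cheaper than $z_1$ for large $d$.

The matrix $\mathrm{Cov}(\mathbf s,\mathbf y|\mathbf z)=\boldsymbol\Sigma_{\mathbf s|\mathbf z}\boldsymbol\Sigma_{\mathbf{sy}}$ is nonzero. We can thus choose the unit vector $\hat{\mathbf n}$ so that
$$v=\mathrm{Var}(\hat{\mathbf n}\cdot\mathbf s|\mathbf z)-\mathrm{Var}(\hat{\mathbf n}\cdot\mathbf s|\mathbf z,\mathbf y)>0 .$$
Appending $\zeta$ to the original code adds $vp/2+O(p^2)$ to the relevant information. Folding then removes at most $H(z_1|\tilde z,z_2)=o(p)$. This proves Result 1.

The non-perpendicular codes of Ref. [3] with independent noises are thus not optimal for any cost that is nondecreasing in each $c_i$. For equally limited readouts we can say more.

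**Corollary.** *Let $m=n\ge2$ and impose $c_i\le c$ for all $i$, with $0<c<\infty$. An optimal linear code exists if and only if $\lambda_1=\dots=\lambda_n$.*

If the $\lambda_k$ are equal, perpendicular readouts attain $I_{\rm IB}(nc)$. Conversely, an optimal linear code is perpendicular by Result 1. It also has every $c_i=c$, since spare capacity could be spent on $\zeta$. Its performance depends only on the matrix $\sum_i\hat{\mathbf w}_i\hat{\mathbf w}_i^{\rm T}/\sigma_i^2=\theta\mathbf I$, where $\theta=e^{2c}-1$, so we may align it with the axes.

Now replace the first and last directions by $\cos\varphi\,\hat{\mathbf w}_1\pm\sin\varphi\,\hat{\mathbf w}_n$. The precisions along these two axes become $\theta(1\pm\cos2\varphi)$. At precision $\theta$, axis $k$ contributes $\frac12\log[(1+\theta)/(1+\lambda_k^2\theta)]$, and the derivative of this expression in $\theta$ decreases strictly with $\lambda_k$. If $\lambda_1<\lambda_n$, an angle slightly below $\pi/4$ therefore improves the code, which is a contradiction.

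## IV. Two weak readouts

Folding shows that better codes exist, but it does not identify the best one. For two weak readouts, the best code is determined by the function
$$V(x)=\frac{2}{x^2}\left[e^x-1-xe^{-x}-\frac{2(\cosh\rho x-1)}{\rho}\right]-2(1-\rho).\tag{4}$$
We will see in Sec. V that $V$ is positive and strictly convex, that $V(0)=1$, and that its minimum lies at a positive value of $x$. Define $g_*>0$ and $\beta_*$ by
$$\beta_*=\min_xV(x)=V(g_*^2).$$
For any readout, we write $a_i=\mathbb E[s_1|z_i]$ for its decoded value.

**Result 2.** *Let $\lambda_1<\lambda_2$. Among all codes with two readouts and $c_1,c_2\le c$,*
$$\sup I(\mathbf z;\mathbf y)=I_{\rm IB}(2c)-2\rho\beta_*c^2+o(c^2)\qquad(c\to0).\tag{5}$$
*A logistic pair with gains $\pm g_*$ attains this expansion. For the best linear pair, $\beta_*$ is replaced by $1$.*

*Conversely, take any sequence of codes that attains the expansion. Each binary variable $\mathbf 1\{|a_i|>g_*/2\}$ carries information $c-o(c)$ about $\mathbf s$. Up to an exchange of labels, these two variables fire with probabilities*
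$$\frac{2c}{g_*^2}\,e^{\pm g_*s_1-g_*^2/2},\tag{6}$$
*with an error whose mean absolute value is $o(c)$.*

The decoding picture of Ref. [3] explains why spikes can compete with linear readouts. A weak linear readout shifts the distribution of the signal by a small amount, almost without changing its shape. A spike with exponential tuning also shifts it without changing its shape, but rarely and by a finite amount. Both yield $\rho$ nats of relevant information per encoded nat, so they tie at first order.

At second order, opposite gains make the two readouts less redundant. Large gains, however, distort the distribution that is decoded from silence. The gain $g_*$ balances these two effects. Some numerical values are:

| $\rho$ | $\to0$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| $g_*$ | 0.97 | 1.01 | 1.30 | 1.77 |
| $\beta_*$ | 0.70 | 0.68 | 0.50 | 0.25 |

The dependence of $V$ on $\rho$ is through the term $-4\sum_{k\ge2}\rho^{2k-1}x^{2k-2}/(2k)!$, so $\beta_*$ decreases with $\rho$. At $\rho=0$ we have $V(0.95)=0.6998\ldots$, and hence $\beta_*<0.7$ always. As $\rho\to1$, $V(x)$ tends to $2[1-(1+x)e^{-x}]/x^2$, so $\beta_*\to0$. To leading order in $c$, the ON–OFF pair closes a fraction $1-\beta_*$ of the gap left by linear codes. This fraction always exceeds 30%, and it approaches 100% as $\rho\to1$.

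### Nonlinear costs

We can now treat the costs proposed in Ref. [3] in the weak limit, still assuming $\lambda_1<\lambda_2$. Let the two readouts share a budget $f(c_1)+f(c_2)\le b$. Here $f$ is continuous and increasing, with $f(c)=c+\beta c^2+o(c^2)$. We show in Sec. V that, as $b\to0$,
$$\sup I(\mathbf z;\mathbf y)=\rho b-\rho b^2\left[1-\rho+\beta-\tfrac12\max(\beta-\beta_*,0)\right]+o(b^2).\tag{7}$$
To this order, a single linear readout is optimal for $\beta<\beta_*$, and a balanced ON–OFF pair is optimal for $\beta>\beta_*$. Within linear codes, dividing the task pays only for $\beta>1$.

## V. Any number of weak readouts

The general solution involves two kernels,
$$A(x)=\frac{\rho(e^x-1)-(e^{\rho x}-1)}{\rho x^2}=\frac1\rho\int_0^1k(t)e^{tx}\,dt,\qquad k(t)=\min\{(1-\rho)t,\ \rho(1-t)\},\tag{8}$$
$$C(x)=\frac{xe^x-e^x+1}{x^2}=\int_0^1te^{tx}\,dt .\tag{9}$$
The integrals show that both kernels are positive, increasing and strictly convex, with positive Taylor coefficients. Also $A(0)=(1-\rho)/2$ and $C(0)=1/2$. For shares $q_i\ge0$ that sum to one, define
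$$\mathcal E_q(g)=\sum_{i,j}q_iq_jA(g_ig_j)+\sum_{i\ne j}q_iq_jC(g_ig_j),\qquad g\in\mathbb R^m.\tag{10}$$
The first sum measures the distortion of the decoding distribution, and the second measures redundancy. The minimum over $g$ is attained because $A(g_i^2)\to\infty$ as $|g_i|\to\infty$.

To describe an arbitrary readout, we use the measure
$$\nu_i^R(da)=\frac{a^2}{2R}\,P(a_i\in da).\tag{11}$$
It records which shifts of the decoded signal carry the readout's information.

**Result 3.** *Let $\lambda_1<\lambda_2$ and fix $m$. Consider a sequence of codes with $R\to0$ and $c_i/R\to q_i$.*

*(a) Every such sequence obeys*
$$I(\mathbf z;\mathbf y)\le\rho R-2\rho R^2\min_g\mathcal E_q(g)+o(R^2).\tag{12}$$

*(b) For prescribed $c_i$ and fixed nonzero gains $g$, logistic readouts give $I(\mathbf z;\mathbf y)=\rho R-2\rho R^2\mathcal E_q(g)+o(R^2)$. Thus (12) is sharp. The best linear code gives the same expression with $g=0$.*

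*(c) Suppose that equality holds in (12). Every subsequence has a further subsequence along which $\nu_i^R\to q_i\delta_{g_i}$ weakly for all $i$, where $g$ minimizes $\mathcal E_q$. If $q_i>0$ and $g_i\ne0$, then along it $\mathbf 1\{|a_i|>|g_i|/2\}$ carries information $c_i-o(R)$. This variable fires with probability $2c_ie_{g_i}(\mathbf s)/g_i^2$, up to $o(R)$ in mean absolute value.*

The proof is in Appendices A–D. If a minimizer has a zero gain, sharpness in (b) follows by letting that gain tend to zero slowly.

Whenever at least two shares are positive, every minimizer contains both ON and OFF units. Indeed, gains of one sign give $\mathcal E_q(g)\ge\mathcal E_q(0)$. On the other hand, small gains with $\sum_iq_ig_i=0$ give
$$\mathcal E_q(g)=\mathcal E_q(0)-\tfrac13\sum_iq_i^2g_i^2+O(|g|^4).$$

### Derivation of the results for two readouts

Put $\tilde A(x)=A(x)-A(0)=\sum_{l\ge1}A_lx^l$. Equation (4) can be written as
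$$V(x)=2\left[\tilde A(x)+\tilde A(-x)+C(-x)\right].$$
This function is positive and strictly convex, diverges as $|x|\to\infty$, and has $V(0)=1$ and $V'(0)=-2/3$. Its minimum is therefore unique and lies at positive $x$. Expanding Eq. (10) for $m=2$ gives
$$\mathcal E_q(g)=A(0)+q_1q_2V(-g_1g_2)+\sum_{l\ge1}A_l\left[q_1g_1^l-q_2(-g_2)^l\right]^2.\tag{13}$$
Hence $\mathcal E_q\ge A(0)+q_1q_2\beta_*$. For equal shares, equality holds exactly when $g_1=-g_2=\pm g_*$.

Under the limits $c_i\le c$, a code within $O(c^2)$ of the optimum has $R=2c-O(c^2)$, because $I(\mathbf z;\mathbf y)\le\rho R$. Its shares therefore tend to $1/2$. Result 2 now follows from Result 3 and Eq. (2).

Under the budget $b$, a nearly optimal code has $R/b\to1$ and $R\le b-\beta b^2(1-2q_1q_2)+o(b^2)$. Equations (12) and (13) give
$$I(\mathbf z;\mathbf y)\le\rho b-\rho b^2\left[1-\rho+\beta-2q_1q_2(\beta-\beta_*)\right]+o(b^2).$$
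The right-hand side is largest at $q_1q_2=0$ or $q_1q_2=1/4$. These values are attained by one linear readout and by the balanced ON–OFF pair, which proves Eq. (7). For linear codes, $V(0)=1$ takes the place of $\beta_*$.

## VI. Signal prediction problem

Consider the stochastically driven oscillator of Ref. [3], with damping $\eta>0$. The signal is the present state $(x_0,v_0)$, and the relevance variable is the state after a forecast interval $\tau>0$. Reference [3] gives $\lambda_1$, $\lambda_2$ and the angle $\varphi_1$ of the most informative direction in closed form. The eigenvalues coincide only when $\eta<2$ and $\tau$ is a multiple of the half period $\pi/\sqrt{1-\eta^2/4}$.

Take two readouts with the same limit $c$. By the Corollary, whatever the value of $c$, an optimal linear predictor exists at these special forecast intervals and at no others.

At every other fixed $\tau$, Result 2 applies. As $c\to0$, the optimal readouts fire with probabilities proportional to
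$$\exp\left[\pm g_*(x_0\cos\varphi_1+v_0\sin\varphi_1)\right].$$
Both use the feature identified by the linear theory, with opposite signs. Since $\rho\to1$ as $\tau\to0$, the fraction of the gap that they close approaches one at short forecast intervals. Here the limit $c\to0$ is taken first.

## VII. Discussion

Charging readouts separately makes the Gaussian bottleneck sensitive to redundancy. Correlated linear readouts always contain redundancy that can be removed at a profit. In the weak limit with a unique leading direction, this effect selects an ON and an OFF spiking unit as the best pair of equally limited readouts.

The independence assumption (1) is essential. If the readouts and the decoder shared a random number, it could select one readout to carry the whole representation. Each readout would then pay $1/m$ of the total, and $I_{\rm IB}(mc)$ would be reached.

We have not determined the optimal code at finite capacity, nor the general weak limit when $\lambda_1=\lambda_2$. For $m\ge3$ we have reduced the weak limit to the minimization of Eq. (10), but we have no closed form for the minimizing gains.

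---

# Supporting information

Appendices A–C prove parts (a) and (c) of Result 3, and Appendix D proves part (b). We write $L=\log(1/R)$ and use $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $L$. Constants in $\lesssim$ do not depend on $R$. The symbol $N$ denotes an independent standard Gaussian, and $D$ denotes relative entropy.

## Appendix A: Decomposition of the information loss

In this section we split $\rho R-I(\mathbf z;\mathbf y)$ into three non-negative terms and collect some elementary inequalities.

### 1. Brownian representation

Let $B_t$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^n$ with $B_1=\mathbf s$, independent of the code given $\mathbf s$. Superscripts denote coordinates. We may identify $\mathbf y$ with $(B^k_{\rho_k})_{k\le n}$. For $X=\mathbf z$ or $X=z_i$, and $t<1$, define
$$\mu=\mathbb E[\mathbf s|X],\qquad u_t=\frac{\mathbb E[\mathbf s-B_t|X,B_t]}{1-t},\qquad \Gamma_t=\frac{\mathrm{Cov}(\mathbf s|X,B_t)-(1-t)\mathbf I}{(1-t)^2}.$$
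The matrix $\Gamma_t$ is the Jacobian of $u_t$ with respect to $B_t$. Let $G(t)=\mathbb E\|\Gamma_t\|^2$, with the Hilbert–Schmidt norm. All moments of $u_t$ and $\Gamma_t$ are bounded for $t$ away from 1, by conditional Jensen inequalities.

Given $X$, the process $B$ is the Föllmer process of $P(\mathbf s|X)$. We use three of its standard properties [14,15]:

* The process $\tilde B_t=B_t-\int_0^tu_{t'}dt'$ is a Brownian motion independent of $X$.
* The drift obeys $du_t=\Gamma_t\,d\tilde B_t$, with $u_0=\mu$.
* For $t\le1$, $I(X;B_t)=\frac12\int_0^t\mathbb E|u_{t'}|^2dt'$.

In particular,
$$\mathbb E|u_t-\mu|^2=\mathbb E|u_t|^2-\mathbb E|\mu|^2=\int_0^tG.\tag{A1}$$
The mean relative entropy between the decoding distribution and a shifted Gaussian is therefore
$$\begin{aligned}\Delta_t(X)&=\mathbb E\,D\big(P(\mathbf s|X,B_t)\,\big\|\,\mathcal N(B_t+(1-t)u_t,(1-t)\mathbf I)\big)\\&=I(X;\mathbf s|B_t)-\tfrac{1-t}2\,\mathbb E|u_t|^2=\tfrac12\int_t^1(1-t')G(t')\,dt'.\end{aligned}\tag{A2}$$
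We abbreviate $\Delta=\Delta_0$. From now on $\mu,u,\Gamma,G$ refer to the whole code, and an index $i$ marks the same objects for $z_i$. Note that $\mathbb E|\mu|^2\le2R$.

### 2. The three losses

Define
$$T=R-I(\mathbf z;\mathbf s)=D\Big(P(\mathbf z)\,\Big\|\prod_iP(z_i)\Big),\qquad W=\rho I(\mathbf z;\mathbf s)-I(\mathbf z;B_\rho)=\tfrac12\int_0^1k\,G .$$
Since $\mathbf y$ and $\mathbf z$ are independent given $B_\rho$,
$$\rho R-I(\mathbf z;\mathbf y)=\rho T+W+I(\mathbf z;B_\rho|\mathbf y).\tag{A3}$$

Given $\mathbf y$, the increments $B^k_\rho-B^k_{\rho_k}$ for $k\ge2$ are independent centered Gaussians of variance $\rho-\rho_k$. Their means given $\mathbf z$ are $(\rho-\rho_k)\mu^k$. A relative entropy with respect to a Gaussian is at least the contribution of the shift in the mean. Together with Jensen's inequality, this gives
$$I(\mathbf z;B_\rho|\mathbf y)\ge\tfrac12(\rho-\rho_2)\,\mathbb E|\mu^\perp|^2,\qquad\mu^\perp=(\mu^2,\dots,\mu^n).$$

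To prove (a) and (c), it suffices to consider sequences for which the loss (A3) is $O(R^2)$. Throughout Appendices B and C we therefore assume
$$T,\quad W,\quad\mathbb E|\mu^\perp|^2=O(R^2).\tag{A4}$$

### 3. Hellinger inequalities

For finite measures $P$ and $Q$, let $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dQ})^2$, and write $P\phi=\int\phi\,dP$. Factoring $dP-dQ$ and applying the Cauchy–Schwarz inequality gives
$$|P\phi-Q\phi|\le\mathsf H\big(\sqrt{P\phi^2}+\sqrt{Q\phi^2}\big),\tag{A5}$$
$$|P\phi-Q\phi|\le2\mathsf H\sqrt{Q\phi^2}+\mathsf H^2\sup|\phi|,\tag{A6}$$
$$P\phi\le2Q\phi+2\mathsf H^2\sup\phi\qquad(\phi\ge0).\tag{A7}$$
The roles of $P$ and $Q$ may be exchanged. For probability measures, $\mathsf H^2\le D(P\|Q)$.

## Appendix B: Decoding distributions of nearly optimal codes

Here we show that, under (A4), decoding gives nearly a shifted copy of the prior. We do this first for the whole code and then for each readout.

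Set $\Lambda^2=40L$. A standard Gaussian vector has norm above $\Lambda$ with probability at most $2^{n/2}e^{-\Lambda^2/4}=O(R^{10})$.

### 1. The whole code

We claim that
$$\Delta(\mathbf z)=O(R^2L).\tag{B1}$$
Let $\delta=1/(8\Lambda^2)$. For $t\ge\delta$ we have $1-t\lesssim k(t)/\delta$, so this range contributes $O(W/\delta)$ to $\Delta$. It remains to bound $\int_0^\delta G$. We use a Poincaré inequality, as in Lemma 4 of Ref. [15], after a truncation.

By the integral formula for $W$, some $t\in[\delta,2\delta]$ has $tG(t)\lesssim W/\delta$. Let $\Omega=\{|\mathbf s|\le\Lambda\}$. Given $\mathbf z$ and $\Omega$, we have $B_t=t\mathbf s+\sqrt{t(1-t)}N$. The Hessian of the negative log density of this variable is at least
$$\frac1{t(1-t)}\Big(1-\frac{t\Lambda^2}{1-t}\Big)\mathbf I\succeq\frac{\mathbf I}{2t}.$$
For a density with this property, the Brascamp–Lieb inequality [17] states that $\mathrm{Var}\,\phi\le2t\,\mathbb E|\nabla\phi|^2$.

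Put $b=\mathbb E[u_t|\mathbf z,\Omega]$ if $P(\Omega|\mathbf z)\ge1/2$, and $b=0$ otherwise. The event $\Omega\cap\{P(\Omega|\mathbf z)\ge1/2\}$ contributes at most $2tG(t)$ to $\mathbb E|u_t-b|^2$. Its complement has probability $O(R^{10})$. Since $|b|\le2\mathbb E[|u_t|\,|\mathbf z]$, the fourth moment of $u_t-b$ is bounded, and the complement contributes $O(R^5)$. Finally $\mu=\mathbb E[u_t|\mathbf z]$, so
$$\int_0^\delta G\le\mathbb E|u_t-\mu|^2\le\mathbb E|u_t-b|^2\lesssim W/\delta+R^5 .$$
This proves (B1).

Next, let $h(\mathbf s)$ be the squared Hellinger distance between $P(\mathbf z|\mathbf s)$ and $P(\mathbf z)$. With $\ell_{\mathbf z}=P(\mathbf s|\mathbf z)/P(\mathbf s)$, we have $h=2-2\int\sqrt{\ell_{\mathbf z}}\,dP(\mathbf z)$.

Put $\chi_{\mathbf z}=\exp(\mu\cdot\mathbf s/2-|\mu|^2/4)$. Under $P(\mathbf s)P(\mathbf z)$, the mean of $(\sqrt{\ell_{\mathbf z}}-\chi_{\mathbf z})^2$ is at most $\Delta(\mathbf z)$. Because $\mathbb E\mu=0$, Jensen's inequality gives $\int\chi_{\mathbf z}\,dP(\mathbf z)\ge1-R/2$ for every $\mathbf s$. Hence
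$$\mathbb Eh^2\le2R^2+8\Delta(\mathbf z)=\tilde O(R^2).\tag{B2}$$

### 2. Individual readouts

The law of total covariance gives
$$\Gamma_{i,t}=\mathbb E[\Gamma_t|z_i,B_t]+\mathrm{Cov}(u_t|z_i,B_t).$$
Thus $G_i\le2G+2\,\mathbb EU_t^2$, where $U_t$ is the trace of the last term.

To bound $U_t$, split the standard Gaussian vector $\zeta=(\mathbf s-B_t)/\sqrt{1-t}$ into $\zeta'=\zeta\,\mathbf 1\{|\zeta|\le\Lambda\}$ and a remainder $\zeta''$. The remainder has $\mathbb E|\zeta''|^4=O(R^5)$.

Condition on $(z_i,B_t)$ in this paragraph. Let $P$ be the joint law of $\mathbf s$ and the other readouts $\mathbf z_{-i}$. Let $Q$ have the same law of $\mathbf s$, with $\mathbf z_{-i}$ drawn independently from its unconditional law. Equation (1) and data processing give $\mathsf H^2\le\mathbb E[h(\mathbf s)|z_i,B_t]$. Put
$$r=\mathbb E[\zeta'|\mathbf z_{-i}]-\mathbb E\zeta',\qquad v=\mathbb E|r|^2,\qquad\phi=r\cdot(\zeta'-\mathbb E\zeta').$$
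Then $P\phi=v$, $Q\phi=0$, $P\phi^2\le4\Lambda^2v$ and $|\phi|\le4\Lambda^2$. Inequality (A6) yields $v\le4\Lambda\mathsf H\sqrt v+4\Lambda^2\mathsf H^2$, so that $v\le24\Lambda^2\mathsf H^2$.

Since $\sqrt{1-t}\,u_t=\mathbb E[\zeta|\mathbf z,B_t]$, we obtain
$$(1-t)U_t\le48\Lambda^2\,\mathbb E[h|z_i,B_t]+2\,\mathbb E[|\zeta''|^2|z_i,B_t].$$
By (B2), $\mathbb EU_t^2\le\tilde O(R^2)/(1-t)^2$ uniformly in $t$. The range $t\le1-R$ therefore contributes $\tilde O(R^2)$ to $\Delta(z_i)$. The remaining range contributes
$$\Delta_{1-R}(z_i)\le I(\mathbf z;\mathbf s|B_{1-R})\le\Delta(\mathbf z)+\tfrac R2\,\mathbb E|\mu|^2=\tilde O(R^2).$$
Thus $\Delta(z_i)=\tilde O(R^2)$. Moreover $\mu_i=\mathbb E[\mu|z_i]$, so $\mathbb E|\mu_i^\perp|^2=O(R^2)$. We conclude that
$$\mathbb E\,D\big(P(\mathbf s|z_i)\,\big\|\,e_{a_i}(\mathbf s)P(\mathbf s)\big)=c_i-\tfrac12\mathbb Ea_i^2=\tilde O(R^2).\tag{B3}$$
In particular, the total mass of $\nu_i^R$ tends to $q_i$.

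## Appendix C: Upper bound on the relevant information

We now bound $W$ and $T$ from below in terms of the measures $\nu_i^R$.

### 1. The distortion term

We first show that the decoded values add. The sixth moment of $a_i$ is bounded, so
$$\mathbb Ea_i^4\le(\mathbb Ea_i^2\,\mathbb Ea_i^6)^{1/2}=O(R^{1/2}).$$
Let $\bar a_i=\mathbb E[a_i|\mathbf s]$. Since $\mathbb Ea_i=0$, inequality (A5) gives $\bar a_i^2\le2h\,(\mathbb E[a_i^2|\mathbf s]+\mathbb Ea_i^2)$. By (B2), $\mathbb E\bar a_i^2=\tilde O(R^{5/4})$. For bounded $\psi$ and $i\ne j$, conditional independence then gives
$$\mathbb E[a_ia_j\psi(B^1_t)]=\mathbb E[\bar a_i\bar a_j\psi(B^1_t)]=o(R).$$
Using $\mathbb E[\mu^1a_i]=\mathbb Ea_i^2$, $\mathbb E|\mu|^2\le2R$ and (B3), we find
$$\mathbb E\Big(\mu^1-\sum_ia_i\Big)^2=\mathbb E(\mu^1)^2-\sum_i\mathbb Ea_i^2+o(R)=o(R).$$

The following estimates are uniform for $t$ away from 1. By (A1) and (B1), $\mathbb E|u_t-\mu|^2=\tilde O(R^2)$. Hence
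$$\mathbb E[(u_t^1)^2\psi(B^1_t)]=\sum_i\mathbb E[a_i^2\psi(B_t^1)]+o(R).$$
The Brownian representation for $z_i$ gives $B^1_t=ta_i+\sqrt tN+r_i$, with $N$ independent of $z_i$ and $\mathbb Er_i^2=\tilde O(R^2)$. If $\psi$ is also Lipschitz, omitting $r_i$ causes an error of order $\mathbb E[a_i^2|r_i|]=\tilde O(R^{5/4})$.

The law of total variance gives $\mathbb E[(u^1_t)^2|B_t]=-\mathbb E[\Gamma^{11}_t|B_t]$. Writing $\nu^R=\sum_i\nu_i^R$ and applying the Cauchy–Schwarz inequality, we arrive at
$$\int\mathbb E\psi(ta+\sqrt tN)\,\nu^R(da)\le\frac{\sqrt{G(t)}}{2R}\sqrt{\mathbb E\psi(\sqrt tN)^2}+o(1).\tag{C1}$$

This inequality prevents mass from escaping to infinity. Choose $t\in[1/3,2/3]$ with $G(t)=O(R^2)$, and choose $\psi$ between the indicators of $|x|>M+1$ and $|x|>M$. Then
$$\limsup\nu^R(|a|>3M+3)\lesssim P(|N|>M)^{1/2},$$
with a constant independent of $M$. The measures are therefore tight. We pass to a subsequence along which $\nu_i^R\to\nu_i$ weakly, where $\nu_i$ has mass $q_i$. Put $\nu=\sum_i\nu_i$.

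For fixed $t\in(0,1)$, the left side of (C1) tends to $\mathbb E[(\psi F_t)(\sqrt tN)]$, where $F_t(x)=\int e^{ax-a^2t/2}\nu(da)$. Taking the supremum over bounded Lipschitz $\psi$ gives
$$\liminf\frac{G(t)}{4R^2}\ge\mathbb EF_t(\sqrt tN)^2=\iint e^{taa'}\nu(da)\nu(da').$$
Fatou's lemma and Eq. (8) now yield
$$\liminf\frac W{R^2}\ge2\rho\iint A(aa')\,\nu(da)\nu(da').\tag{C2}$$

### 2. Pair correlations

Fix $M\ge1$ and let $\alpha_i=a_i\mathbf 1\{|a_i|\le M\}$. Both $|\mathbb E\alpha_i|$ and $\mathbb E\alpha_i^2$ are at most $2R$. Constants may now depend on $M$. Let $\mathbb E_\otimes$ denote the expectation under $\prod_iP(z_i)$. We claim that, for $i\ne j$,
$$\mathbb E[\alpha_i\alpha_j]=\mathbb E_\otimes[\alpha_i\alpha_je^{\alpha_i\alpha_j}]+o(R^2).\tag{C3}$$

Define
$$\bar\alpha_i(\mathbf s)=\mathbb E[\alpha_i|\mathbf s],\qquad\hat\alpha_i(\mathbf s)=\int\alpha_i\,e_{a_i}(\mathbf s)\,dP(z_i).$$
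The two expectations in (C3) equal $\mathbb E[\bar\alpha_i\bar\alpha_j]$ and $\mathbb E[\hat\alpha_i\hat\alpha_j]$, respectively.

Let $d(\mathbf s)$ be the sum over $i$ of the squared Hellinger distances between $P(z_i|\mathbf s)$ and $e_{a_i}(\mathbf s)P(z_i)$. By (B3), $\mathbb Ed=\tilde O(R^2)$. For $|a|\le M$ we have $|e_a-1|\lesssim|a|e^{(M+1)|\mathbf s|}$. This bound, (A6) and (A7) give, in turn,
$$|\hat\alpha_i|\lesssim Re^{(M+1)|\mathbf s|},\qquad|\bar\alpha_i-\hat\alpha_i|\lesssim\sqrt{Rd}\,e^{M|\mathbf s|}+d,\qquad\mathbb E[|\alpha_i|\,|\mathbf s]\lesssim\sqrt R\,e^{M|\mathbf s|}+d.\tag{C4}$$

*Typical signals.* Choose $\kappa$ equal to a negative power of $L$ such that $\kappa\,\mathbb Ed=o(R^2)$. Set
$$r_0^2=4L+2n\log L,\qquad S=\{|\mathbf s|\le r_0,\ d(\mathbf s)\le\kappa\}.$$
Then $P(|\mathbf s|>r_0)=o(R^2)$, $P(S^c)=\tilde O(R^2)$ and $e^{Mr_0}=R^{-o(1)}$. By (C4),
$$\mathbb E[(\bar\alpha_i-\hat\alpha_i)^2;S]=o(R^2),\qquad\mathbb E\hat\alpha_i^2=O(R^2),\qquad\mathbb E[\hat\alpha_i^2;S^c]=o(R^2).$$
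With $\omega=|\alpha_i\alpha_j|$, it remains to prove that
$$\mathbb E[\omega;S^c]=o(R^2).\tag{C5}$$
Signals with $|\mathbf s|>r_0$ are already negligible. With $\epsilon=L^{-1/4}$, the rest of $S^c$ is covered by an inner set and a shell,
$$J=\{|\mathbf s|\le r_0-\epsilon,\ d>\kappa\},\qquad J'=\{r_0-\epsilon<|\mathbf s|\le r_0\}.$$

*A comparison law.* Let $P$ be the law of $(\mathbf z,B_\rho,\mathbf s)$. Let $Q$ have the same law of $(\mathbf z,B_\rho)$, but draw $\mathbf s$ from $\mathcal N(B_\rho+(1-\rho)u_\rho,(1-\rho)\mathbf I)$. By (A2),
$$D(P\|Q)=\Delta_\rho(\mathbf z)\le W/\rho=O(R^2),$$
with no logarithmic factor. For $0\le\phi\le M^2$ and any $K>0$, the variational formula for relative entropy gives
$$K\,P\phi\le D(P\|Q)+\log Qe^{K\phi}\le D(P\|Q)+e^{KM^2}Q\phi.$$
Since $K$ is arbitrary,
$$Q\phi=o(R^2)\quad\text{implies}\quad P\phi=o(R^2).\tag{C6}$$

*The inner set.* On $J$, the Gaussian density is at least a constant times $R^2L^{-n}e^{L^{1/4}}$. The volume of $J$ is therefore $\tilde O(e^{-L^{1/4}})$.

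Choose $\theta$ equal to a negative power of $L$ such that $\theta P(S^c)=o(R^2)$, and let $F=\{|a_i|>\theta,\ |a_j|>\theta\}$. Outside $F$ we have $\omega\le M\theta$, which contributes $o(R^2)$ to $\mathbb E[\omega;J]$. By (A7) and Chebyshev's inequality,
$$P(F)\le8R^2/\theta^4+2T=\tilde O(R^2).$$
Under $Q$ the conditional density of $\mathbf s$ is bounded, so $Q(F,\ \mathbf s\in J)\lesssim P(F)\,\mathrm{vol}(J)=o(R^2)$. By (C6), $\mathbb E[\omega;J]=o(R^2)$.

*The shell.* Let $J''=\{|\mathbf s|>r_0-3\}\setminus J'$, which has probability $R^{2-o(1)}$. On $S$, (C4) and conditional independence give $\mathbb E[\omega|\mathbf s]\lesssim R^{1-o(1)}+\kappa d$. The part of $J''$ outside $S$ has already been treated. Hence $\mathbb E[\omega;J'']=o(R^2)$, and (A7) gives $Q[\omega;J'']=O(R^2)$.

Any Gaussian density $p$ with covariance $(1-\rho)\mathbf I$ satisfies
$$p(x)^2=e^{|v|^2/(1-\rho)}\,p(x+v)\,p(x-v).$$
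Thus $p(x)\lesssim p(x+v)+p(x-v)$ for $|v|\le2$, whatever the mean. Take $v$ along $x$, average over $|v|\in[1,2]$, and integrate over $x\in J'$ in polar coordinates. The points $x\pm v$ lie in $J''$, and the radial Jacobians are comparable. This gives $\int_{J'}p\lesssim\epsilon\int_{J''}p$.

Since $\omega$ depends only on $\mathbf z$, it follows that $Q[\omega;J']\lesssim\epsilon\,Q[\omega;J'']=o(R^2)$. Applying (C6) proves (C5), and hence (C3).

### 3. The redundancy term

Put $\Psi=\sum_{i<j}\alpha_i\alpha_j$. The variational formula for relative entropy gives
$$T\ge\mathbb E\Psi-\mathbb E_\otimes(e^\Psi-1).$$
Expand $e^\Psi=\prod_{i<j}[1+(e^{\alpha_i\alpha_j}-1)]$. A term with two or more nontrivial factors involves at least three readouts. It is a smooth function of their $\alpha$ values, and it vanishes when any one of them is zero.

If $\phi(0)=0$, Taylor's theorem gives $|\mathbb E\phi(\alpha_i)|\lesssim R\|\phi\|_{C^2[-M,M]}$. Applying this in each variable shows that every such term has mean $O(R^3)$ under $\mathbb E_\otimes$. By (C3) and Eq. (9),
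$$T\ge\sum_{i<j}\mathbb E_\otimes\left[\alpha_i^2\alpha_j^2\,C(\alpha_i\alpha_j)\right]-o(R^2).$$
We let $R\to0$ and then $M\to\infty$. Since $C$ is positive and continuous,
$$\liminf\frac T{R^2}\ge2\sum_{i\ne j}\iint C(aa')\,\nu_i(da)\nu_j(da').\tag{C7}$$

### 4. One gain per readout

The integral in (C2) is finite by (A4). Since $A(x)\ge A'(0)\max(x,0)$, each $\nu_i$ has a finite first moment. For $q_i>0$, let $g_i$ be the mean of $\nu_i/q_i$.

For independent samples from $\nu_i/q_i$ and $\nu_j/q_j$, the product $aa'$ has mean $g_ig_j$. The kernels are convex, so Jensen's inequality together with (A3), (C2) and (C7) gives
$$\liminf\frac{\rho R-I(\mathbf z;\mathbf y)}{R^2}\ge2\rho\,\mathcal E_q(g).\tag{C8}$$
Every subsequence satisfying (A4) has a further subsequence to which this applies. This proves (a).

If equality holds in (12), then $g$ is a minimizer and each use of Jensen's inequality is an equality. Strict convexity of $A$ forces $aa'=g_i^2$ almost surely for two independent samples of $\nu_i/q_i$. Taking second moments shows that this law has zero variance. Hence $\nu_i=q_i\delta_{g_i}$.

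Suppose now that $q_i>0$ and $g_i\ne0$. By weak convergence, the event $\{|a_i|>|g_i|/2\}$ has probability $2c_i/g_i^2+o(R)$. Given this event, $a_i$ tends to $g_i$ in mean. The information in its indicator is at least half the variance of the value decoded from it, which is $c_i-o(R)$.

By (B3), Pinsker's inequality and the Cauchy–Schwarz inequality, replacing $P(z_i|\mathbf s)$ by $e_{a_i}(\mathbf s)P(z_i)$ changes the probability of this event by $\tilde O(R^{3/2})$ in mean absolute value. Replacing $a_i$ by $g_i$ changes it by a further $o(R)$. This proves (c).

## Appendix D: Performance of logistic and linear codes

In this section we prove part (b) of Result 3.

### 1. Logistic readouts

Fix nonzero gains. The expansions of densities below hold in every Gaussian $L^k$ space with $k<\infty$, because their remainders are bounded by powers of the $p_i$ times $e^{K|s_1|}$ for some constant $K$.

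Readout $i$ fires with probability $p_i+O(p_i^2)$. Its likelihood ratio $\ell_i=P(\mathbf s|z_i)/P(\mathbf s)$ is $e_{g_i}[1+O(p_i)]$ after a spike and $1+O(p_i)$ after silence. Hence $c_i=p_ig_i^2/2+O(p_i^2)$. By continuity, every small $c_i$ is realized, with $p_i=2c_i/g_i^2+O(c_i^2)$. The code depends only on $s_1$, so the last term of (A3) vanishes.

We use the function $\Phi(x)=x\log x-x+1$. It satisfies $\Phi(x)=\frac12(x-1)^2+O(|x-1|^3)$ for all $x\ge0$.

The redundancy is $T=\mathbb E_\otimes\Phi(K_{\mathbf z})$, where $K_{\mathbf z}=\int\prod_i\ell_i\,dP(\mathbf s)$. Each $\ell_i$ has mean one. Hence $K_{\mathbf z}=1+O(R^2)$ if no readout fires, and $K_{\mathbf z}=1+O(R)$ if one fires. If exactly $i$ and $j$ fire, $K_{\mathbf z}=e^{g_ig_j}+O(R)$. The other outcomes have probability $O(R^3)$ and bounded $K_{\mathbf z}$. Since $\Phi(e^x)=x^2C(x)$,
$$T=2\sum_{i\ne j}c_ic_j\,C(g_ig_j)+O(R^3).\tag{D1}$$

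The distortion $W$ is the average over $\mathbf z$ of
$$\rho\,D\big(P(\mathbf s|\mathbf z)\|P(\mathbf s)\big)-D\big(P(B_\rho|\mathbf z)\|P(B_\rho)\big).$$
This difference is unchanged by a translation of $P(\mathbf s|\mathbf z)$, because the contributions of the mean cancel. Translate each decoding distribution back by the sum of the gains of the firing readouts. Its density relative to the prior is then $1+O(R)$. Outcomes with at least one spike therefore contribute $O(R^3)$ in total.

For the silent outcome, the relative density is $1-\sum_ip_i(e_{g_i}-1)+O(R^2)$. Conditioning on $B_\rho$ replaces $e_g$ by $\exp(gB_\rho^1-g^2\rho/2)$. The expansion of $\Phi$ gives
$$W=\tfrac12\sum_{i,j}p_ip_j\left[\rho(e^{g_ig_j}-1)-(e^{\rho g_ig_j}-1)\right]+O(R^3)=2\rho\sum_{i,j}c_ic_jA(g_ig_j)+O(R^3).\tag{D2}$$
Substituting (D1) and (D2) into (A3) proves the statement for logistic codes.

### 2. Linear readouts

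For a linear readout, $a_i$ is Gaussian with variance at most $2R$. Every limit $\nu_i$ is then concentrated at zero, and (C8) holds with $g=0$.

To attain this bound, direct all readouts along $s_1$. Their total precision is $\Theta=\sum_i(e^{2c_i}-1)$, and
$$I(\mathbf z;\mathbf y)=\tfrac12\log\frac{1+\Theta}{1+(1-\rho)\Theta}=\rho R-2\rho R^2\mathcal E_q(0)+o(R^2).$$
This completes the proof of Result 3.
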